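\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\imo}{\ensuremath{\mathtt{IMO}^3}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{^\top}
\newcommand{\R}{R_T^{sim}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of a Corrected Regret Bound for\\ Interactive Multi-Objective Off-Policy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing a policy with several objectives requires learning both what each policy achieves and which trade-off its designer wants. The \imo{} algorithm of Wang et al.\ learns the former from a log and the latter from binary feedback. We revisit its simple regret theorem. The theorem is false as printed, so we prove a corrected version. The proof takes about a page, with one application of Bernstein's inequality for the log and one of Markov's inequality for the feedback. It keeps the original exponent in the feedback budget, improves the dependence on the clipping level, and gives the printed bound with its exact constants under explicit side conditions. Counterexamples show why such conditions are needed.
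\end{abstract}

\section{Introduction}

A deployed policy is rarely judged by a single number. A recommender, for instance, should be both engaging and diverse, and its designer may be able to approve a trade-off without being able to write it down. \citet{wang22} address this with \emph{interactive multi-objective off-policy optimization} (\imo). Their main result, Theorem~1, bounds its simple regret by a term that decays exponentially in the number of queries $T$, plus a term of order $N^{-1/2}$ for a log of size $N$.

Two dependencies have to be handled in such an analysis. The first is that the returned policy depends on the log. The original proof applies to it a concentration bound that is valid for a fixed policy. The second is that the maximum likelihood estimate (MLE) of the designer's preferences is nonlinear in the feedback. The original proof writes its error as a weighted sum of noise variables and applies Hoeffding's inequality, although the weights depend on the noise. The proof also treats an expected regret as a realized one and omits the bias due to clipping. These gaps affect the statement. \emph{The printed theorem cannot be proved in full, because it is false}, even with one objective, two actions and no clipping.

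We prove a corrected theorem by a shorter route. For the log, we compare true and estimated regret through an inequality that is affine in the policy, so only vertex policies need checking. For the feedback, we show that every wrong choice forces the same random vector, the score of the likelihood, to be long. This removes the imported matrix representation of the MLE, the matrix inequalities, the union bounds over candidates and over objectives, and the separate decomposition theorem. We then derive the printed bound under side conditions, and give counterexamples in their absence.

\section{Problem Formulation}

We use the tabular model of \citet{wang22}. There is a finite context set $\cX$ and there are $K$ actions. A policy $\pi \in \Pi$ assigns an action distribution $\pi(\cdot \mid x)$ to each context $x$. Contexts are random, and an action yields a random reward $r \in [0,1]^d$. Write $V(\pi)$ for the mean reward under $\pi$. The designer has an unknown preference vector $\theta_* \neq 0$ and \emph{utility} $u(\pi) = \theta_*\T V(\pi)$. The \emph{simple regret} of the returned policy $\tilde\pi_*$ is
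\[
  \R = \max_{\pi \in \Pi} u(\pi) - u(\tilde\pi_*)\,.
\]
For a positive definite matrix $G$, we write $\|v\|_G^2 = v\T G v$.

\section{Off-Policy Evaluation and Optimization}

The log consists of $N$ i.i.d.\ records $(x_j,a_j,r_j)$ generated by a policy $\pi_0$. The \emph{inverse propensity scoring (IPS)} estimate with clipping level $M \geq 1$ is
\[
  \hat V(\pi) = \frac1N \sum_{j=1}^N \min\left\{M, \frac{\pi(a_j \mid x_j)}{\pi_0(a_j \mid x_j)}\right\} r_j\,,
  \qquad \hat u(\pi) = \theta_*\T \hat V(\pi)\,.
\]
As in Appendix~A of \citet{wang22}, policies are optimized over the polytope $\Pi_M = \{\pi \in \Pi : \pi \leq M\pi_0\}$, on which $\hat V$ is linear and unbiased. Let $Q$ be the number of vertices of $\Pi_M$, and let
\[
  b = \max_{\Pi} u - \max_{\Pi_M} u
\]
be the cost of clipping. When nothing is clipped, that is, $M\pi_0 \geq 1$ everywhere, we have $\Pi_M = \Pi$, $b = 0$ and $Q = K^{|\cX|}$. In general $Q \leq (K2^{K-1})^{|\cX|}$, since a vertex has at most one coordinate per context strictly between its bounds.

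\section{Interactive Optimization}

\subsection{Query Model and Algorithm}

When shown a vector $v$, the designer accepts it with probability $h(v\T\theta_*)$, independently across queries, where $h(s) = 1/(1+e^{-s})$. The algorithm draws $L$ random scalarizations and maximizes the scalarized $\hat V$ for each. This gives candidates $\pi_1,\dots,\pi_L$ with values $v_i = \hat V(\pi_i)$, assumed to span $\mathbb{R}^d$. It then finds a \emph{G-optimal design}, a distribution $\alpha_*$ on the candidates that minimizes
\[
  g(\alpha) = \max_i v_i\T G_\alpha^{-1} v_i\,, \qquad G_\alpha = \sum_i \alpha_i v_i v_i\T\,.
\]
We abbreviate $G = G_{\alpha_*}$ and $g = g(\alpha_*)$. Every design has $g(\alpha) \geq \sum_i \alpha_i v_i\T G_\alpha^{-1} v_i = d$, and the minimum equals $d$ \citep{kiefer60}. The algorithm shows vectors $X_1,\dots,X_T$ according to $\alpha_*$, receives $Y_1,\dots,Y_T \in \{0,1\}$, and computes the MLE $\hat\theta$.

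We keep two conventions of the original proof. The design is applied exactly, so $\sum_t X_t X_t\T = TG$. The output is a candidate $\tilde\pi_* = \pi_I$, where $I$ maximizes $v_i\T\hat\theta$.

\subsection{Regret Analysis}

We also keep the original assumptions: $\pi_1$ maximizes $\hat u$ over $\Pi_M$, and $\mu_i = v_i\T\theta_* \in [0,1]$ for all $i$. Set $\Delta_i = \mu_1 - \mu_i$ and $\Delta_{\min} = \min_{i>1}\Delta_i$. For $c_{\min} > 0$, let $E$ be the event that the MLE exists and
\[
  \min_i \min\{h'(v_i\T\theta_*),\, h'(v_i\T\hat\theta)\} \geq c_{\min}\,.
\]
We write $\Prob_Y$ and $\E_Y$ for probability and expectation over the feedback, given the log and the candidates. Since the candidates are random, a claim counts as failing only in outcomes where its assumptions on them hold and its conclusion does not.

The printed theorem asserts that, if $\Prob(E) \geq 1-\delta_1$, then $\R \leq \beta$ with probability at least $1-\delta_1-2\delta_2$, where
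\begin{equation}\label{eq:printed}
  \beta = L\exp\left[-\frac{\Delta_{\min}^2 c_{\min}^2 T}{2g}\right]
  + 2\|\theta_*\|_2\sqrt{\frac{dM^2\log(2d/\delta_2)}{2N}}\,.
\end{equation}
In its proof, the first term bounds an expectation over the feedback. We therefore give both an expectation form and a probability form.

\begin{theorem}\label{thm:main}
For $c_{\min} > 0$ and $\delta \in (0,1)$, let
\[
  \eta = (4g)^{d/2}\exp\left[-\frac{\Delta_{\min}^2 c_{\min}^2 T}{2g}\right],
  \qquad
  \varepsilon = 2\|\theta_*\|_1\sqrt{\frac{M\log(Q/\delta)}{N}}\,.
\]
With probability at least $1-\delta$ over the log,
\[
  \E_Y[\R \one_E] \leq \eta + \varepsilon + b
  \qquad\text{and}\qquad
  \Prob_Y(E,\ \R > \varepsilon + b) \leq \eta\,.
\]
\end{theorem}

\begin{corollary}[The printed bound]\label{cor:printed}
Suppose that $\Prob(E) \geq 1-\delta_1$, $b = 0$, and $\delta_2 \in (0,1)$ satisfies
\begin{equation}\label{eq:size}
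  \log(Q/\delta_2) \leq \tfrac{M}{2}\log(2d/\delta_2)\,.
\end{equation}
\begin{enumerate}
\item[(i)] If $L \geq (4d)^{d/2}$, then $\E_Y[\R\one_E] \leq \beta$ with probability at least $1-\delta_2$.
\item[(ii)] If $\eta \leq \delta_2$, then $\R \leq \beta$ with probability at least $1-\delta_1-2\delta_2$.
\end{enumerate}
\end{corollary}

Both results are proved in Appendix~\ref{app:proof}. The feedback term $\eta$ has exactly the exponent in \eqref{eq:printed}, and its prefactor does not grow with the number of candidates. The off-policy term $\varepsilon$ grows as $\sqrt M$ rather than $M$, and pays $\log Q$ for selecting a policy on the log. The term $b$ cannot be removed, since every policy in $\Pi_M$ has regret at least $b$.

The conditions in part~(i) are mild at the problem sizes of \citet{wang22}. Their experiments use $d \in \{2,3\}$ and $L = 500 > 12^{3/2}$, with $(K,|\cX|)$ equal to $(10,5)$, $(48,4)$ or $(20,5)$. Without clipping $M \geq K$, and then \eqref{eq:size} holds in each case for all $\delta_2 \leq 0.1$.

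The two conventions can be relaxed, because the proof of Theorem~\ref{thm:main} uses neither the value of $L$ nor the optimality of the design. For randomly drawn queries that span $\mathbb{R}^d$, condition on them and replace $\alpha_*$ by their empirical frequencies. For an output chosen among all vertices of $\Pi_M$, add the vertices to the candidates with weight zero. Then $g$, $\Delta_{\min}$ and the assumptions refer to the enlarged list.

\section{Counterexamples}\label{sec:counter}

We test the printed theorem in three ways: with many contexts, with many objectives, and at high confidence. All examples have no clipping and use $c_{\min} = h'(2)$. In the first and the third, $d = 1$ and $L = 2$, and we condition on the two scalarizations having opposite signs. This event has probability $1/2$, is independent of the log, and puts a maximizer of $\hat u$ among the candidates. The proofs are in Appendix~\ref{app:counter}.

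\begin{proposition}[Many contexts]\label{prop:contexts}
There is an absolute constant $C$ with the following property. Let $M \geq 2$ be an integer, $\delta_2 \in (0,1)$, and $m \geq CM\log(2/\delta_2)$ a multiple of $4$. There is an instance with $K = 2$ and $m$ contexts in which, with probability at least $0.99$, the assumptions and $E$ hold, $\beta < 1/50$, and $\R \geq 1/40$.
\end{proposition}

With $M = 2$ and $\delta_1 = \delta_2 = 0.01$, this refutes the printed theorem. It refutes the expectation form too: by Markov's inequality, $\E_Y[\R\one_E] \geq 0.9/40 > \beta$ with probability at least $0.9$. Here $Q = 2^m$, so for $M \geq 4$ condition \eqref{eq:size} holds whenever $m \leq \frac14 M\log(2/\delta_2)$. On this family, \eqref{eq:size} is thus sharp up to a constant factor.

\begin{proposition}[Many objectives]\label{prop:objectives}
For all large $n$, there is a candidate list that satisfies the assumptions, with $d = 2n^3+1$, $L = d+1$, $\Delta_{\min} = 1/2$ and $T = nd$, such that $\Prob_Y(E,\ \Delta_I \geq 1/2) \to 1$ as $n \to \infty$.
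\end{proposition}

The exponential in \eqref{eq:printed} is $\exp[-h'(2)^2 n/8]$ here. So the feedback bound for a given candidate list, Theorem~3 of \citet{wang22}, fails with prefactor $L$, and with any polynomial in $L$ and $d$.

\begin{proposition}[High confidence]\label{prop:confidence}
There are an instance and $\delta_1,\delta_2$ that satisfy all hypotheses of Corollary~\ref{cor:printed}(i), for which $\Prob(\R > \beta) > \delta_1 + 2\delta_2$.
\end{proposition}

So one must either average over the feedback, as in part~(i), or limit the confidence level, as in part~(ii).

\section{Related Work}

\citet{filippi10} analyze generalized linear bandits through a lower bound on the slope of the link function. \citet{shah16} bound the error of an MLE for pairwise comparisons by the dual norm of its score, and then apply a tail bound for quadratic forms. Our feedback argument follows that scheme, and its Gaussian averaging step is taken from \citet{hsu12}. What we add is a parallelogram estimate, which gains just enough to preserve the exponent in \eqref{eq:printed}. \citet{azizi22} study the related problem of fixed-budget best-arm identification with G-optimal designs. \citet{jun21} obtain directional confidence bounds for the logistic MLE under a warm-up condition. \citet{mason22} argue that warm-up is needed because the bias of the MLE accumulates across coordinates. Proposition~\ref{prop:objectives} turns their idea into a counterexample for the present setting.

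Combining Bernstein's inequality with a union bound is standard in off-policy learning; see \citet{wang24}. \citet{jin22} prove lower bounds that grow with the complexity of the policy class. Proposition~\ref{prop:contexts} is an elementary bound of this kind, based on the classical no-free-lunch argument about unseen labels.

The closest work is \citet{wang22}, to whom the model, the algorithm and the two-term form of the bound are due. We know of no other proof or correction of their theorem.

\section{Conclusion}

We gave a short proof of a corrected simple regret bound for \imo{}. It yields the printed bound under explicit conditions, and the printed bound fails in general. We have not determined the best prefactor in the feedback term. It is at most $(4d)^{d/2}$ and is not polynomial in $d$. It would also be of interest to know whether a bias-corrected estimator attains the prefactor $L$.

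\appendix

\section{Regret Analysis}\label{app:proof}

We treat the log first and the feedback second. We use two textbook facts \citep[Chapter~2]{blm13}. \emph{Hoeffding's lemma} says that $\E e^{s(Y-\E Y)} \leq e^{s^2/8}$ for $Y \in [0,1]$ and real $s$. \emph{Bernstein's inequality} says that the mean $\bar U$ of $N$ independent copies of a variable with $|U| \leq H$ satisfies, for $\varepsilon > 0$,
\[
  \Prob(\bar U - \E U \geq \varepsilon) \leq \exp\left[-\frac{N\varepsilon^2}{2\E U^2 + 2H\varepsilon/3}\right].
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{The log.} Let $B = \|\theta_*\|_1$ and let $\pi^\circ$ maximize $u$ over $\Pi_M$. We show that, with probability at least $1-\delta$,
\begin{equation}\label{eq:log}
  u(\pi^\circ) - u(\pi) \leq \max_{\Pi_M}\hat u - \hat u(\pi) + \varepsilon
  \qquad\text{for all } \pi \in \Pi_M\,.
\end{equation}
Both sides are affine in $\pi$, so it suffices to check the $Q$ vertices, and only those with $u(\pi^\circ) - u(\pi) > \varepsilon$. Fix one, and for a record $(x,a,r)$ put
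\[
  U = \frac{\pi(a \mid x) - \pi^\circ(a \mid x)}{\pi_0(a \mid x)}\,\theta_*\T r\,.
\]
Then $|U| \leq MB$, and a violation of \eqref{eq:log} at $\pi$ implies $\bar U - \E U > \varepsilon$. Let $y$ and $y'$ be independent draws of $\theta_*\T r$ under $\pi$ and $\pi^\circ$. The numbers $0,y,y'$ lie in an interval of length $B$, so their pairwise distances sum to at most $2B$. Hence
\[
  \E|U| \leq \E|y| + \E|y'| \leq 2B - \E|y-y'| \leq 2B - \varepsilon\,,
\]
and $\E U^2 \leq MB(2B-\varepsilon)$. Bernstein's inequality bounds the probability of a violation by $\exp[-N\varepsilon^2/(4MB^2)] = \delta/Q$. This proves \eqref{eq:log}.

\medskip\noindent
\textbf{The feedback.} We show that
\begin{equation}\label{eq:feedback}
  \Prob_Y(E,\ \Delta_I > 0) \leq \eta\,.
\end{equation}
Put $z = \hat\theta - \theta_*$, $\lambda = 1 - 1/(4g)$, and $S = \frac{2}{\sqrt T}\sum_t \big(Y_t - h(X_t\T\theta_*)\big)X_t$. Suppose that $E$ holds and $\Delta_I > 0$. Since $h'$ is unimodal, it is at least $c_{\min}$ between $X_t\T\theta_*$ and $X_t\T\hat\theta$. The likelihood equation $\sum_t Y_tX_t = \sum_t h(X_t\T\hat\theta)X_t$ therefore gives
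\[
  \|z\|_G\|S\|_{G^{-1}} \geq z\T S
  = \frac{2}{\sqrt T}\sum_t \big(h(X_t\T\hat\theta) - h(X_t\T\theta_*)\big)X_t\T z
  \geq 2c_{\min}\sqrt T\,\|z\|_G^2\,.
\]
Next, $\|\theta_*\|_G = (\sum_i \alpha_{*,i}\mu_i^2)^{1/2} \leq \mu_1 \leq (v_I+v_1)\T\theta_*$, so $\|v_I+v_1\|_{G^{-1}} \geq 1$ by Cauchy--Schwarz. The parallelogram law then gives $\|v_I-v_1\|_{G^{-1}}^2 \leq 4g-1 = 4\lambda g$. Since $v_I\T\hat\theta \geq v_1\T\hat\theta$,
\begin{equation}\label{eq:long}
  \Delta_{\min} \leq \Delta_I \leq (v_I-v_1)\T z \leq 2\sqrt{\lambda g}\,\|z\|_G
  \leq \frac{\sqrt{\lambda g}}{c_{\min}\sqrt T}\,\|S\|_{G^{-1}}\,.
\end{equation}
To bound the probability of \eqref{eq:long}, take an independent $\xi \sim \mathcal N(0,\lambda G^{-1})$. The Gaussian moment generating function and Hoeffding's lemma give
\[
  \E_Y\, e^{\lambda\|S\|_{G^{-1}}^2/2}
  = \E_\xi\E_Y\, e^{\xi\T S}
  \leq \E_\xi\, e^{\|\xi\|_G^2/2}
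  = (1-\lambda)^{-d/2} = (4g)^{d/2}\,.
\]
Under \eqref{eq:long}, the exponent on the left is at least $\Delta_{\min}^2c_{\min}^2T/(2g)$. Markov's inequality proves \eqref{eq:feedback}.

\medskip
Finally, \eqref{eq:log} at $\pi = \pi_I$ reads $\R \leq \Delta_I + \varepsilon + b$. As $0 \leq \Delta_I \leq 1$, both claims follow from \eqref{eq:feedback}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:printed}]
Take $\delta = \delta_2$. By \eqref{eq:size} and $\|\theta_*\|_1 \leq \sqrt d\,\|\theta_*\|_2$, the second term of $\beta$ is at least $\varepsilon$. In (i), the first term of $\beta$ is at least $\eta$, because $g = d$. In (ii), $\R \leq \varepsilon$ outside events of total probability at most $\delta_1 + \delta_2 + \delta_2$.
\end{proof}

\section{Counterexamples}\label{app:counter}

This appendix proves the propositions of Section~\ref{sec:counter}. None of it is used in Appendix~\ref{app:proof}.

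\begin{proof}[Proof of Proposition~\ref{prop:contexts}]
Let the $m$ contexts be equally likely, $\pi_0(1 \mid x) = 1/M$, $\theta_* = 1/4$, $N = Mm/4$ and $T = m$. In context $x$, action~2 pays $1/2$ and action~1 pays $\sigma_x$, where the $\sigma_x$ are independent fair bits drawn once in advance. The two candidates maximize and minimize $\hat V$. By Chebyshev's inequality, the following all hold with probability $1 - O(1/m)$, with an absolute implied constant.
\begin{enumerate}
\item Action~1 is logged at most $m/2$ times, since its count is binomial with mean $m/4$. Then $0 \leq \hat V \leq Mm/(2N) + 1 = 3$, so $\mu_i \in [0,1]$. (For $M = 2$, $\mu_i \in [0,1]$ holds surely.)

\item $\Delta_{\min} \geq 1/16$. Indeed, given $\sigma$, the best and worst policies differ in value by $1/2$, and their estimates have variance at most $M/N = 4/m$.

\item $E$ holds. The design shows only $v_1 > v_2 \geq 0$, so $v_1\hat\theta = h^{-1}(\bar Y)$, where $\bar Y$ is the mean response. It suffices that $\bar Y \in [h(-2),h(2)]$, and $\bar Y$ has mean in $[h(0),h(1)]$ and variance at most $1/(4m)$.

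\item $\R \geq 1/40$. By item~1, action~1 is never logged in at least $m/2$ contexts. Given all that the algorithm sees, their bits remain independent and fair. Whatever policy is returned, each such context contributes to the regret a term in $[0,1/(8m)]$ with mean $1/(16m)$. Their sum has mean at least $1/32$ and variance $O(1/m)$.
\end{enumerate}
On these events,
\[
  \beta \leq 2\exp[-h'(2)^2m/512] + \tfrac12\sqrt{2M\log(2/\delta_2)/m}\,.
\]
For large $C$, this is below $1/50$ and the events have joint probability at least $0.99$. By averaging, some fixed $\sigma$ attains that probability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:objectives}]
Split $\{2,\dots,d\}$ into sets $J$ and $J'$ of size $n^3$. Let $\theta_*$ equal $1$ in coordinate~1, $1/2$ on $J$, and $1/4$ on $J'$. Take the basis vectors $v_j = e_j$ for $j \leq d$, and
\[
  v_{d+1} = \frac{e_1}{2} + \frac{A}{n^2}\Big(\sum_{j \in J} e_j - 2\sum_{j \in J'} e_j\Big),
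  \qquad A = \frac{1}{\sinh(1/2) - 2\sinh(1/4)} > 0\,.
\]
Then $\mu_{d+1} = 1/2$ and $\Delta_{\min} = 1/2$. For large $n$ we have $\|v_{d+1}\|_2^2 = 1/4 + 5A^2/n < 1$, so the uniform design on $e_1,\dots,e_d$ has $g = d$ and is optimal. Each $e_j$ is shown $n$ times, and $\hat\theta_j = h^{-1}(\bar Y_j)$, where $\bar Y_j$ is its mean response.

Let $f$ be $h^{-1}$ truncated to $[-2,2]$, and put $Z_j = f(\bar Y_j)$. By Bernstein's inequality, $\hat\theta = Z$ with probability at least $1 - de^{-\Omega(n)} \to 1$. The function $f$ is Lipschitz on $[0,1]$ and smooth near $p = h(\mu_j)$, with $\frac12 f''(p)\,p(1-p) = \sinh\mu_j$. A second-order Taylor expansion and $\E|\bar Y_j - p|^3 = O(n^{-3/2})$ give
\[
  \E Z_j = \mu_j + \frac{\sinh\mu_j}{n} + O(n^{-3/2})\,, \qquad \operatorname{Var} Z_j = O(1/n)\,,
\]
uniformly in $j$. The $Z_j$ are independent, so $v_{d+1}\T Z$ has mean $3/2 + O(n^{-1/2})$ and variance $O(1/n)$. Thus $v_{d+1}\T\hat\theta \to 3/2$ and $v_1\T\hat\theta \to 1$ in probability. With probability tending to one, all fitted utilities lie in $[-2,2]$, so that $E$ holds, and $I \neq 1$.

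It remains to realize this list in the model. All $\mu_i$ are positive, so for suitably small $\kappa,\tau > 0$ the invertible map $v \mapsto \kappa\big((\theta_*\T v)\one + \tau v\big)$ sends every $v_i$ into $[0,1]^d$. Applying its inverse transpose to $\theta_*$ leaves the design, the utilities and the fitted utilities unchanged. The $v_i$ are affinely independent, as the coordinates of $v_{d+1}$ sum to $1/2 - An \neq 1$. Use their images as the deterministic rewards of $d+1$ actions in one context, with uniform logging and $M = d+1$. For a log that contains each action equally often, they are the vertices of $\hat V(\Pi)$, and the algorithm selects this list with positive probability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:confidence}]
Take one context, two actions that pay $1$ and $0$, uniform logging, $M = 2$ and $\theta_* = 0.1$. Let $T$ be large and odd, $N = T^2$, $\delta_1 = 3e^{-T/5}$ and $\delta_2 = e^{-T}$. Then $b = 0$, $Q = 2$, $L = (4d)^{d/2}$, and \eqref{eq:size} holds with equality.

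Here $v_2 = 0$, and $v_1$ is twice the logged frequency of action~1, so $\mu_1 \in [0,0.2]$. Unless $v_1 = 0$, which has probability $2^{-N}$, only $v_1$ is shown. Since $h(2) - h(0.2) > 0.33$, Hoeffding's inequality gives
\[
  \Prob(E^c) \leq 2^{-N} + 2e^{-2(0.33)^2T} \leq \delta_1\,.
\]

With probability at least $1/2$ we have $v_1 \geq 1$. Then $\Delta_{\min} \geq 0.1$, and $\beta < 0.1$ for large $T$. Each of the two responses has probability at least $0.45$, so exactly $(T-1)/2$ queries are accepted with probability at least
\[
  \binom{T}{(T-1)/2}\,0.45^T \geq \frac{0.9^T}{T+1}\,.
\]
In that case $\hat\theta < 0$, action~2 is returned, and $\R = 0.1$. Hence $\Prob(\R > \beta) \geq 0.9^T/(2T+2)$. Since $0.9 > e^{-1/5}$, this exceeds $\delta_1 + 2\delta_2$ for large $T$.
\end{proof}

\end{document}
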